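\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ap}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Test Vectors Suffice to Identify\\ the Label Noise Transition Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for learning with noisy labels need the matrix of probabilities
with which one label is recorded as another. Zhu, Song and Liu (2021) proved
that a nonsingular, informative transition matrix is determined by the joint
law of three noisy labels that share a clean class. Existing proofs pass
through a system of quadratic equations, eigenvectors, polynomial
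factorization, or rank counting. We give a proof that consists of one
substitution. We test the third-order equations against two vectors. The first
removes every row but one of a competing solution, and the second removes every
row but one of the true matrix. The equation that remains says that the two
rows are equal. The same substitution gives an explicit $O(n^{-1/2})$ error
bound from $n$ independent triples, for every nonsingular and informative
transition matrix.
\end{abstract}

\section{Introduction}

A loss computed on corrupted labels can be corrected once the noise transition
matrix $T$ is known \citep{patrini}. To estimate $T$ without clean labels,
\citet{zhu} compare the noisy label of each example with those of its two
nearest neighbors. If the three examples have the same clean class, the
probabilities of the label patterns are polynomials in $T$ and the class prior.
Their High-Order-Consensus (HOC) estimator fits these polynomials to the
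observed frequencies.

The main theorem of that paper, its Theorem~1, says that these \emph{consensus
equations} determine $T$. The proof there eliminates the prior, converts
Hadamard products into matrix products, and derives quadratic equations for the
rows of $T$. A rank computation then excludes further solutions. Shorter proofs
are available from the theory of tensor decompositions, but each of them rests
on an auxiliary fact about eigenvectors, factorization or rank.

In this paper we show that no such fact is needed. Our contributions are the
following.
\begin{itemize}
\item We prove the uniqueness theorem by substituting two vectors into the
third-order equations. Apart from the invertibility of $T$, the only linear
algebra used is that $K-1$ homogeneous linear equations in $K$ unknowns have a
nonzero solution. The complete proof is on page~\pageref{proof:main}.
\item The proof neither assumes nor first establishes that a competing solution
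is nonsingular or has a positive prior.
\item The same substitution handles inexact equations. It extends the
estimation rate of \citet{zhu} beyond matrices whose off-diagonal entries are
constant in each row.
\end{itemize}

\subsection{Related Works}\label{sec:related}

Up to the order of the rows, the theorem is a case of Jennrich's uniqueness
theorem for three-way arrays \citep{harshman70}, and hence of the more general
theorem of \citet{kruskal}. Kruskal's theorem was applied to latent class
models by \citet{allman} and to label noise by \citet{liu}.
\citet{vandermeulen} treat linearly independent mixture components without it,
using tensor products of Hilbert spaces. Newer proofs of Kruskal's theorem
include those of \citet{rhodes}, \citet{lovitz}, \citet{bhargava} and
\citet{blomenhofer}.

For linearly independent factors we know three short routes. The \emph{spectral}
route simultaneously diagonalizes ratios of slices of the array
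\citep{harshman72,leurgans,chang}; see also Lemma~1 of \citet{rhodes}. The
\emph{determinant} route factors the Hessian determinant of the associated
cubic form \citep{kayal}. The \emph{rank} route determines which combinations
of slices have rank one \citep{kiraly,sidiropoulos,koiran}.

The rank route is the closest to ours, and two ideas we use come from earlier
proofs. Testing against a vector that annihilates many components of the
competing decomposition goes back to \citet{kruskal}. Applying annihilators
from the two decompositions to different indices appears in the induction step
of \citet{rhodes}, where it reduces the problem to his spectral lemma. Our
observation is that if the second vector is chosen after the first, a single
term survives on each side and no lemma remains to be applied. We are not aware
of an earlier proof in this form. Section~\ref{sec:unique} compares the routes
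in detail.

\section{Preliminaries}

We first recall the model of \citet{zhu} and its consensus equations.

\subsection{Setup}

\paragraph{Clean and noisy labels}
The clean label $Y$ and the noisy label $\widetilde Y$ take values in
$[K]=\{1,\dots,K\}$, where $K\ge2$. Put $p_i=\PP(Y=i)$ and
$T_{ia}=\PP(\widetilde Y=a\mid Y=i)$. We write $t_i\in\mathbb R^K$ for the
$i$-th row of $T$ and $e_i$ for the $i$-th standard basis vector.

\paragraph{Every class occurs}
Unless stated otherwise, $p_i>0$ for all $i$. This condition is implicit in the
theorem of \citet{zhu}, whose proof inverts
$T^\top\operatorname{diag}(p)\,T$. It is also necessary, because a row with
$p_i=0$ has no effect on the data. Corollary~\ref{cor:local} says what remains
true without it.

\subsection{Clusterability and Consensus Equations}

\begin{defn}[$2$-NN label clusterability]
A dataset satisfies $2$-NN label clusterability if each example has the same
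clean label as its two nearest neighbors.
\end{defn}

Let $\widetilde Y_1,\widetilde Y_2,\widetilde Y_3$ be the noisy labels of an
example and of its two neighbors. In the model they are drawn independently
according to $T$, given the clean labels. For $\nu=1,2,3$, let $c^{[\nu]}$ be
the joint law of $\widetilde Y_1,\dots,\widetilde Y_\nu$.

A \emph{candidate} is a pair $(U,q)$, where $U$ is a $K\times K$ matrix and
both its rows $u_1,\dots,u_K$ and $q\in\mathbb R^K$ are probability vectors. A
candidate is a \emph{solution} of the consensus equations if, for all
$a,b,d\in[K]$,
\begin{equation}\label{eq:consensus}
c^{[1]}_{a}=\sum_j q_jU_{ja},\qquad
c^{[2]}_{ab}=\sum_j q_jU_{ja}U_{jb},\qquad
c^{[3]}_{abd}=\sum_j q_jU_{ja}U_{jb}U_{jd}.
\end{equation}
Under clusterability, conditioning on the common clean label shows that $(T,p)$
is a solution. \citet{zhu} list these same equations by the cyclic shifts $b-a$
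and $d-a$ modulo $K$.

\section{The Power of Two Test Vectors}

The idea is to take a linear combination of the equations in which almost every
term vanishes.

\subsection{Warm-up: Two Classes}

Let $K=2$, let $(U,q)$ be a solution, and put $\theta_j=T_{j2}$ and
$\phi_j=U_{j2}$. Suppose that $\theta_1,\phi_1<\frac12<\theta_2,\phi_2$. The
equations in which every label equals $2$, together with
$p_1+p_2=q_1+q_2$, give
\[
p_1f(\theta_1)+p_2f(\theta_2)=q_1f(\phi_1)+q_2f(\phi_2)
\]
for every polynomial $f$ of degree at most three. Pick $i$ with
$\theta_i\ne\phi_2$, let $i'$ be the other index, and take
$f(z)=(z-\phi_2)(z-\theta_{i'})(z-\phi_1)$. Three of the four terms vanish, so
$f(\theta_i)=0$. The first two factors are nonzero at $\theta_i$, hence
$\theta_i=\phi_1<\frac12$ and $i=1$. By symmetry, $\theta_2=\phi_2$.

This is the classical test-polynomial argument from the moment problem. For
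general $K$, the first two factors become linear forms on $\mathbb R^K$, and
each of them removes $K-1$ rows at once.

\subsection{The General Form}

Let $(U,q)$ be a solution and let $x,y\in\mathbb R^K$. Multiply the third-order
equation in \eqref{eq:consensus} by $x_ay_b$ and sum over $a$ and $b$. Doing
this for both $(T,p)$ and $(U,q)$ gives
\begin{equation}\label{eq:test}
\boxed{\;\sum_{j} p_j\,\ip{t_j}{x}\,\ip{t_j}{y}\;t_j
\;=\;\sum_{j} q_j\,\ip{u_j}{x}\,\ip{u_j}{y}\;u_j .\;}
\end{equation}
We will choose $x$ to leave one term on the right, and then $y$ to leave one
term on the left.

\section{Theoretical Guarantees}

We state the uniqueness theorem first and then its finite-sample version.

\subsection{Uniqueness of the Solution}\label{sec:unique}

The two assumptions are those of \citet{zhu}.

\begin{ap}[Nonsingular $T$]\label{ap:inv}
The matrix $T$ is invertible.
\end{ap}

\begin{ap}[Informative $T$]\label{ap:inf}
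The matrix $T$ is \emph{informative}, meaning that $T_{ii}>T_{ij}$ whenever
$j\ne i$.
\end{ap}

\begin{thm}[\citealp{zhu}, Theorem~1]\label{thm:main}
Under $2$-NN label clusterability and Assumptions~\ref{ap:inv}
and~\ref{ap:inf}, the pair $(T,p)$ is the only solution $(U,q)$ of
\eqref{eq:consensus} with $U$ informative.
\end{thm}

Some rule for ordering the rows is needed, since \eqref{eq:consensus} is
unchanged when the pairs $(u_j,q_j)$ are permuted. There is no other ambiguity
(Remark~\ref{rmk:perm}). The proof is given in full at the end of the main
text.

\paragraph{Comparison to earlier proofs}
The works in Section~\ref{sec:related} prove more general statements, so we
compare with what each route needs for this theorem alone. All routes, ours
included, finish by fixing the scale and the order of the rows.
\begin{itemize}
\item The spectral route first shows that $U$ and $\operatorname{diag}(q)$ are
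invertible. It then builds matrices diagonalized by both $T^\top$ and $U^\top$,
separates the eigenvalues by a generic combination or by joint eigenspaces, and
uses the uniqueness of eigenvectors.
\item The determinant route needs the same invertibility. It then derives
$\prod_j\ip{t_j}{x}=\prod_j\ip{u_j}{x}$ and uses unique factorization of
polynomials.
\item The rank route, with our choice of $x$, finds that
$\sum_jp_j\ip{t_j}{x}\,t_jt_j^\top$ has rank at most one. It needs the lemma
that this rank equals the number of nonzero coefficients. It concludes that
exactly one coefficient is nonzero, and then matches the factors of two
rank-one matrices.
\end{itemize}
Our proof keeps the first move of the rank route and drops both the lemma and
the matching. It never asks how many coefficients are nonzero. Any nonzero one
will do, because $y$ removes the others.

\paragraph{Local estimates}
For instance-dependent noise, \citet{zhu} cover the data by local datasets, each
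with its own constant transition matrix. A local dataset may miss some classes.
The next statement, proved in Appendix~\ref{app:local}, covers their
Corollary~1 and allows for this.

\begin{cor}\label{cor:local}
Suppose a local dataset satisfies $2$-NN label clusterability and has a
nonsingular, informative transition matrix $T$ and an arbitrary prior $p$. Let
$(U,q)$ solve its consensus equations, with $U$ informative. If all $p_i$ are
positive, then $U=T$. For any $p$, if $U$ is nonsingular, then $u_i=t_i$
whenever $p_i>0$.
\end{cor}

\subsection{Sample Complexity}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. We keep the
hypotheses of that theorem. Let $\sigma$ be the smallest singular value of $T$,
and put $p_{\min}=\min_ip_i$ and $\gamma=\min_{i\ne j}(T_{ii}-T_{ij})$. For a
candidate $(U,q)$, write $c^{[\nu]}(U,q)$ for the right-hand sides in
\eqref{eq:consensus}. Norms of arrays are taken entrywise.

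\begin{lem}\label{lem:stable}
Let $(U,q)$ be a candidate and put
\[
\eta=\frac{2K}{p_{\min}\sigma^2}\,\bigl\|c^{[3]}-c^{[3]}(U,q)\bigr\|_2 .
\]
If $\eta<\min\{\gamma,\sigma/\sqrt K\}$, then exactly one ordering of the rows
of $U$ is informative, and in that ordering $\|u_k-t_k\|_1\le\eta$ for all $k$.
\end{lem}

Let $\hat c^{[\nu]}$ be the empirical laws computed from $n$ independent copies
of $(\widetilde Y_1,\widetilde Y_2,\widetilde Y_3)$. The HOC objective is
$L(U,q)=\sum_{\nu=1}^3\|\hat c^{[\nu]}-c^{[\nu]}(U,q)\|_2$.

\begin{thm}\label{thm:sample}
Let $0<\delta<1$, and let $n$ be large enough that
\[
\eta_n:=\frac{12K}{p_{\min}\sigma^2}\cdot
\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}<\min\{\gamma,\sigma/\sqrt K\}.
\]
With probability at least $1-\delta$, the following holds for every candidate
with $L(U,q)\le L(T,p)$, and so for every global minimizer of $L$. Exactly one
ordering of the rows of $U$ is informative, and in that ordering
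$\|u_k-t_k\|_1\le\eta_n$ for all $k$.
\end{thm}

The proofs are in Appendices~\ref{app:stable} and~\ref{app:sample}.

\begin{rmk}[Comparison]
\citet{zhu} assume that $N$ examples supply $n=\Theta(N)$ independent triples.
Their Theorem~2 gives the rate $O(\sqrt{\ln(1/\delta)/N})$ when the
off-diagonal entries in each row are equal and $T_{ii}$ exceeds a threshold.
Theorem~\ref{thm:sample} gives this rate under Assumptions~\ref{ap:inv}
and~\ref{ap:inf}. It does not assert that gradient descent finds a global
minimizer. Polynomial sample bounds for such models are already known from
spectral perturbation \citep{anandkumar} and from a robust form of Kruskal's
theorem \citep{bhaskara}. Our proof uses neither.
\end{rmk}

\section{Conclusions}

The uniqueness theorem behind the HOC estimator follows from one substitution
into the third-order consensus equations. The two test vectors have controlled
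norms, so the substitution also bounds the estimation error. We have not tried
to optimize the dependence of that bound on $K$, $\sigma$ and $p_{\min}$.

\section*{Proof for Theorem~\ref{thm:main}}\label{proof:main}

Let $(U,q)$ be a solution with $U$ informative, and fix $k\in[K]$.

\paragraph{Step I: Choose the test vectors.}
Take a nonzero $x\in\mathbb R^K$ orthogonal to the $K-1$ vectors $u_j$ with
$j\ne k$. Since $T$ is invertible, $\ip{t_i}{x}\ne0$ for some $i$. Take
$y=T^{-1}e_i$, so that $\ip{t_i}{y}=1$ and $\ip{t_j}{y}=0$ for $j\ne i$.

\paragraph{Step II: Substitute.}
One term remains on each side of \eqref{eq:test}:
\[
p_i\ip{t_i}{x}\;t_i\;=\;q_k\ip{u_k}{x}\ip{u_k}{y}\;u_k .
\]
The entries of $t_i$ and of $u_k$ each sum to one, so the two scalar
coefficients are equal. The left one is nonzero, and therefore $u_k=t_i$.

\paragraph{Wrapping up.}
The unique largest entry of $u_k$ is in position $k$, and that of $t_i$ is in
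position $i$. Hence $i=k$. As $k$ was arbitrary, $U=T$. The first-order
equations now read $T^\top q=T^\top p$, so $q=p$. \qed

\begin{rmk}[All solutions]\label{rmk:perm}
Steps I and II do not use informativeness. They also give
$\ip{u_k}{x}\ne0=\ip{u_j}{x}$ for $j\ne k$. The rows of any solution are
therefore $K$ distinct rows of $T$. By the first-order equations, every
solution is then a reordering of $(T,p)$.
\end{rmk}

\appendix
\section{Proofs of the Extensions}

This appendix treats missing classes (\ref{app:local}), inexact equations
(\ref{app:stable}) and sampling error (\ref{app:sample}).

\subsection{Proof for Corollary~\ref{cor:local}}\label{app:local}

The first claim is Theorem~\ref{thm:main} applied to the local dataset. For the
second, note that \eqref{eq:test} holds for any prior. Fix $i$ with $p_i>0$.
The columns of $U^{-1}$ form a basis, so one of them, say $x=U^{-1}e_k$,
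satisfies $\ip{t_i}{x}\ne0$. This $x$ is orthogonal to $u_j$ for all $j\ne k$.
With $y=T^{-1}e_i$, Step~II gives $u_k=t_i$, and informativeness gives $k=i$.
\qed

\subsection{Proof for Lemma~\ref{lem:stable}}\label{app:stable}

Put $\Delta=c^{[3]}-c^{[3]}(U,q)$ and fix $k\in[K]$.

\paragraph{Step I: Choose the test vectors.}
Take a unit vector $x$ orthogonal to all $u_j$ with $j\ne k$. Since
$\|Tx\|_2\ge\sigma$, we can choose an index $i=\pi(k)$ with
$|\ip{t_i}{x}|\ge\sigma/\sqrt K$. Take $y=T^{-1}e_i$, so that
$\|y\|_2\le1/\sigma$.

\paragraph{Step II: Substitute.}
Define $r\in\mathbb R^K$ by $r_d=\sum_{a,b}x_ay_b\Delta_{abd}$. The
Cauchy--Schwarz inequality gives
\[
\|r\|_1\le\sqrt K\,\|r\|_2\le\sqrt K\,\|x\|_2\|y\|_2\|\Delta\|_2
\le\sqrt K\,\|\Delta\|_2/\sigma .
\]
The vector $r$ is the left side of \eqref{eq:test} minus the right side. Thus
$r=\alpha t_i-\beta u_k$, where $\alpha=p_i\ip{t_i}{x}$ and
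$\beta=q_k\ip{u_k}{x}\ip{u_k}{y}$. Summing the entries gives
$|\alpha-\beta|\le\|r\|_1$. Since $\alpha(t_i-u_k)=r-(\alpha-\beta)u_k$ and
$|\alpha|\ge p_{\min}\sigma/\sqrt K$, we obtain
\[
\|u_k-t_{\pi(k)}\|_1\le\frac{2\|r\|_1}{|\alpha|}\le\eta .
\]

\paragraph{Wrapping up.}
Suppose that $\pi(l)=\pi(k)=i$ for some $l\ne k$. The vector $x$ chosen for $k$
is orthogonal to $u_l$, so
\[
\sigma/\sqrt K\le|\ip{t_i}{x}|=|\ip{t_i-u_l}{x}|\le\|t_i-u_l\|_1\le\eta ,
\]
contrary to the hypothesis. Hence $\pi$ is a permutation. For $i=\pi(k)$ and
$j\ne i$,
\[
U_{ki}-U_{kj}\ge T_{ii}-T_{ij}-\|u_k-t_i\|_1\ge\gamma-\eta>0 .
\]
So the unique largest entry of $u_k$ is in position $\pi(k)$. An ordering of the
rows is therefore informative exactly when it places each $u_k$ in row
$\pi(k)$, and in that ordering the stated bound holds. \qed

\subsection{Proof for Theorem~\ref{thm:sample}}\label{app:sample}

We use the bounded differences inequality \citep{mcdiarmid}. Let $F$ be a
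function of $n$ independent random variables that changes by at most $B$ when
any one of them is changed. Then
$\PP(F>\mathbb EF+s)\le\exp(-2s^2/(nB^2))$ for every $s>0$.

Take $F=L(T,p)=\sum_\nu\|\hat c^{[\nu]}-c^{[\nu]}\|_2$. Each $\hat c^{[\nu]}$
is an average of $n$ independent one-hot arrays with mean $c^{[\nu]}$. Hence
$\mathbb E\|\hat c^{[\nu]}-c^{[\nu]}\|_2^2\le1/n$, and so
$\mathbb EF\le3/\sqrt n$. Changing one triple changes $F$ by at most
$B=3\sqrt2/n$. With probability at least $1-\delta$, therefore,
\[
F\le\frac{3\bigl(1+\sqrt{\ln(1/\delta)}\bigr)}{\sqrt n}.
\]
By the triangle inequality, every candidate with $L(U,q)\le L(T,p)$ satisfies
\[
\bigl\|c^{[3]}-c^{[3]}(U,q)\bigr\|_2\le L(T,p)+L(U,q)\le2F .
\]
On the event above this gives $\eta\le\eta_n$, and Lemma~\ref{lem:stable}
applies. \qed

\end{document}
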